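# The Minimax Regret of Every Inertial Network Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

In Jones's network bandit problem the arms are the nodes of a directed graph, moves have costs, and the player must play every arm she passes through. We determine the minimax regret, up to logarithmic factors, on every network that satisfies Jones's inertial play assumptions, for every starting node and every horizon. The network enters through its *transit number* $\kappa$. This is the most that a set of arms can force a closed walk through that set to waste on edge costs and on plays outside the set. Once the horizon $T$ is long enough to reach all $N$ arms, the minimax regret is $\tilde\Theta(\min\{T,\sqrt{NT}+\kappa\})$ for stochastic rewards and $\tilde\Theta(\min\{T,\sqrt{NT}+\kappa^{1/3}T^{2/3}\})$ for adversarial rewards. On a connected, non-complete, undirected graph without costs, $\kappa$ is within a constant factor of the independence number. The adversarial minimax regret is therefore NP-hard to approximate within $N^{1/3-\epsilon}$. Our policies nevertheless attain it, up to logarithmic factors, in polynomial time.

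## 1 Preliminaries

A *network* is a directed graph $G=(V,E)$ on $N$ nodes, also called arms, with a known cost $c(i,j)\ge0$ on each edge. As in Jones [1], the player starts at a node $i_0$ and has a known horizon $T\ge1$. In round $t$ she chooses an edge $(i_{t-1},i_t)$, pays its cost, and collects the reward $x_t(i_t)$. She sees no other reward. In particular, she cannot pass through an arm without spending a round on it.

We adopt Jones's *inertial play assumptions*: every node has a self-loop, and no other edge into that node is cheaper. Subtracting $c(i,i)$ from the rewards of arm $i$ and from every edge entering $i$ changes no payoff. We therefore take $c(i,i)=0$, and we normalize the resulting rewards to lie in $[0,1]$. The costs may be asymmetric, may be arbitrarily large, and may violate the triangle inequality. The graph need not be strongly connected.

There are two reward models. In the *stochastic* model the $x_t(i)$ are independent, with an unknown law that depends only on $i$. In the *adversarial* model $x$ is an arbitrary table fixed before play begins. The player may randomize.

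**Notation:** A walk $W=(w_0,\dots,w_k)$ has length $|W|=k$, total edge cost $c(W)$, and *plays* $w_1,\dots,w_k$. For $U\subseteq V$, its *waste* is
$$\mathrm{waste}_U(W)=c(W)+\#\{t\ge1:w_t\notin U\}.$$
For $u\ne v$, let $h(u,v)$ be the minimum of $c(W)+|W|-1$ over walks from $u$ to $v$. This counts the cost and the interior plays. Put $h(u,u)=0$, and let a minimum over the empty set be $\infty$. Concatenating walks gives
$$h(u,w)\le h(u,v)+h(v,w)+1.\tag{1}$$
The symbol $\lesssim$ hides a universal constant, and $\tilde\Theta$ also hides powers of $\log N$ and $\log T$.

## 2 Overview

The basic question about this model is how much a given network adds to the regret. Jones [1] bounds the stochastic regret of a batched UCB policy in terms of a walk that covers all the nodes. That paper has no matching lower bound, and it asks how the problem changes when samples along the walk are forced.

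Two natural guesses for the price of a network are the *cost* of the cheapest covering walk and its *cost plus length*. The first treats forced plays as free, and the second treats all of them as lost. Against an adversary both guesses are off by polynomial factors, because a forced play is harmless if the player wanted that arm anyway. The correct price is
$$\kappa=\max_{U}\ \min\{\mathrm{waste}_U(W): W\text{ is a closed walk that plays every arm of }U\}.$$
One can think of $U$ as the set of arms that look good. We show that this one quantity determines the minimax regret in both reward models.

The closest earlier result is due to Koren, Livni and Mansour [5]. They find the adversarial minimax regret, up to logarithms, when the graph is complete and the costs form a symmetric metric. No play is ever forced in that case. For unit costs, the exponent $2/3$ is due to Dekel, Ding, Koren and Peres [3], and Gan [4] recently found the exact logarithmic factor. Cesa-Bianchi et al. [7] treat unit costs with a graph that governs observations rather than moves. Bounds for deterministic Markov decision processes [6, 9] allow constrained moves, but they do not identify the regret of a given graph.

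For stochastic rewards on undirected graphs without costs, Zhang, Johansson and Li [8] prove a bound of $O(\sqrt{NT\log T}+\mathrm{diam}(G)N\log T)$ and compare it with the lower bound for the complete graph. Simchi-Levi and Xu [10] study stochastic bandits with a budget on general switching costs. We know of no earlier characterization for every graph, even when the graph is undirected and all costs are zero.

Both sides of our result come from one assignment problem. Its primal solutions give a cheap closed walk through any set of arms that stops at each of them at most twice. This lets the player follow any sampling distribution at a small additive price. Its dual solutions put a price on each arm that every walk must pay, which gives the lower bounds.

### 2.1 Examples

In these examples all costs are zero and $T\ge8N$. Rates are stated up to logarithms and are capped at $T$.

**A hub.** On an undirected star, $\kappa=\Theta(N)$. The adversarial regret is $N^{1/3}T^{2/3}$, as if every switch had unit cost.

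**Two districts.** Join two cliques of size $N/2\ge2$ by one undirected edge. Like the star, this graph has constant diameter, and its shortest covering walk has length $\Theta(N)$. Here $\kappa=\Theta(1)$, and the adversarial regret is only $\sqrt{NT}+T^{2/3}$.

**A one-way corridor.** A directed path on $N/2$ nodes leads to each of $N/2$ rooms, and each room leads back to the start of the path. Taking $U$ to be the rooms gives $\kappa=\Theta(N^2)$. The stochastic regret is $\sqrt{NT}+N^2$, and the adversarial regret is $(NT)^{2/3}$.

## 3 Solution Space

### 3.1 Oracle Network Regret

The net reward of a walk $W=(i_0,\dots,i_T)$ is $R_x(W)=\sum_t x_t(i_t)-c(W)$. Call $W$ *settling* if it follows a simple path, possibly empty, and then stays at the last node of that path. Let $R^*(x)$ be the largest net reward of a settling walk. A policy that produces the random walk $W$ has regret
$$R^*(x)-\mathbb E R_x(W)\quad\text{(adversarial)},\qquad R^*(\mu)-\mathbb E R_x(W)\quad\text{(stochastic)},$$
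where $\mu$ is the table of means.

The stochastic definition is Jones's oracle network regret for a fixed starting node. Indeed, as observed in [1], no walk beats the best settling walk when rewards are constant in time. Given any walk, stop at its best node, erase the loops before that point, and spend all the freed rounds at that node.

The function $R^*$ is convex, so $R^*(\mu)\le\mathbb E R^*(x)$. The worst-case stochastic regret of a policy is therefore at most its worst-case adversarial regret.

**Problem 1** *Given $(G,c,i_0,T)$, determine $\mathcal R^{\rm st}$ and $\mathcal R^{\rm adv}$, the infima over policies of the worst-case regret in the two models.*

Jones points out that at short horizons an arm may be too expensive for even the oracle to reach. To include these degenerate cases, we separate near arms from far ones.

**Definition 1** *The near arms are $V_0=\{u:h(i_0,u)\le T/8\}$, and $n=|V_0|$. Put*
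$$g=\max\Big\{0,\ T-\min_{u\notin V_0}h(i_0,u)\Big\},\qquad D=1+\max_{u\in V_0}\big(h(i_0,u)+h(u,i_0)\big).$$

If $T\ge8\max_u h(i_0,u)$, then $V_0=V$ and $g=0$. By (1),
$$h(u,v)+h(v,u)\le2D\qquad\text{for all }u,v\in V_0.\tag{2}$$

**Claim 1** *Let $x$ be any table.*

*(a) If $h(i_0,u)<T$, then $R^*(x)\ge\sum_t x_t(u)-h(i_0,u)$.*

*(b) $R^*(x)\le\max_{u\in V_0}\sum_t x_t(u)+g+n-1$.*

**Proof** For (a), follow a path attaining $h(i_0,u)$ and stay at $u$. Each interior play loses at most $1$ against $u$.

For (b), a settling walk inside $V_0$ makes at most $n-1$ plays away from its last node. Now suppose a settling walk first leaves $V_0$ in round $k+1$, at a node $w$. Then $k\le n-1$, and the walk has paid at least $h(i_0,w)-k\ge T-g-k$. Its net reward is at most $g+k$. ■

### 3.2 The Transit Number

**Definition 2** *The transit number is*
$$\kappa=\max_{\emptyset\ne U\subseteq V_0}\ \min\{\mathrm{waste}_U(W):W\text{ is a closed walk in }G\text{ that plays every arm of }U\}.$$
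*The assignment number is*
$$\lambda=\max_{S\subseteq V_0,\ |S|\ge2}\ \min_\sigma\sum_{u\in S}h(u,\sigma(u)),$$
*where $\sigma$ ranges over the permutations of $S$ with no fixed point. If $n=1$, put $\lambda=0$.*

The quantities $\kappa$, $\lambda$ and $D$ are either all finite or all infinite. Taking $|S|=2$ shows that $h(u,v)\le\lambda$ for $u,v\in V_0$. Throughout, write
$$\beta=\log_2n,\qquad L=\lfloor\log_2T\rfloor+1.$$

**Theorem 1** *For every network, starting node and horizon, $\lambda\le\kappa\le\beta\lambda$, and*
$$\min\{T,\sqrt{(n-1)T}+\lambda+g\}\ \lesssim\ \mathcal R^{\rm st}\ \lesssim\ \min\{T,\sqrt{(n-1)TL}+\lambda\beta L+g\},$$
$$\min\{T,\sqrt{(n-1)T}+\lambda^{1/3}(T/L)^{2/3}+g\}\ \lesssim\ \mathcal R^{\rm adv}\ \lesssim\ \min\{T,\sqrt{nT\beta}+\lambda^{1/3}(T\beta)^{2/3}+g\}.$$
*In particular,*
$$\mathcal R^{\rm st}=\tilde\Theta\big(\min\{T,\sqrt{(n-1)T}+\kappa+g\}\big),$$
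$$\mathcal R^{\rm adv}=\tilde\Theta\big(\min\{T,\sqrt{(n-1)T}+\kappa^{1/3}T^{2/3}+g\}\big).$$
*The upper bounds are attained by policies that use $\mathrm{poly}(N,T)$ arithmetic operations and are given neither $\kappa$ nor $\lambda$.*

Section 4 compares $\kappa$ with $\lambda$. Section 5 proves the lower bounds, and Sections 6 and 7 prove the upper bounds.

## 4 Walks Through a Set of Arms

In this section $n\ge2$ and $\lambda<\infty$. In the other cases $\kappa$ and $\lambda$ are both zero or both infinite.

### 4.1 Routes

A *route* for a set $S$ is a closed walk whose plays are each labelled as a *stop* or a *transit play*. Every stop must be at a node of $S$, and every node of $S$ must have one or two stops. The *overhead* of a route is its cost plus its number of transit plays. A third visit to a node of $S$ is therefore charged, just like a visit to a node outside $S$.

**Lemma 1** *For every nonempty $S\subseteq V_0$, a route with overhead at most $\lambda\log_2|S|$ can be found in polynomial time. Consequently $\kappa\le\beta\lambda$.*

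We use the repeated cycle covers of Frieze, Galbiati and Maffioli [11], choosing the representatives so that no node is used more than twice. For undirected graphs, closed walks with few visits to each node were studied by Jackson and Wormald [12].

**Proof** If $|S|=1$, use the self-loop. Otherwise we build a directed multigraph $H$ on $S$, starting with no arcs. While $H$ has more than one weak component, do the following.

1. From each component, choose a representative of out-degree at most $1$.
2. Find a permutation $\sigma$ of the representatives that has no fixed point and minimizes $\sum_u h(u,\sigma(u))$.
3. Add the arcs $(u,\sigma(u))$ to $H$.

Step 1 is always possible, because a component with $m$ nodes has at most $2m-2$ arcs. This holds at the start. If a cycle of $\sigma$ merges $j\ge2$ components with $m$ nodes in total, the new component has at most $(2m-2j)+j\le2m-2$ arcs.

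Step 2 is an assignment problem, and its value is at most $\lambda$. Each pass at least halves the number of components, so there are at most $\log_2|S|$ passes.

At the end $H$ is connected. At each node the in-degree equals the out-degree, and both are $1$ or $2$. Take an Euler circuit of $H$ and replace each arc $(u,v)$ by a path attaining $h(u,v)$. Label the last play of each path a stop and the other plays transit plays. The overhead is the total $h$-length of $H$.

Every play outside $S$ is a transit play, so $\mathrm{waste}_S$ is at most the overhead. This gives $\kappa\le\beta\lambda$. ■

### 4.2 Prices

Fix a set $U$. The *trace* of a walk is obtained by listing its plays, deleting those outside $U$, and then merging consecutive repetitions. Let $m_u(W)$ be the number of times $u$ occurs in the trace. Stepping from $u$ out of $U$ and back to $u$ does not increase $m_u$.

**Lemma 2** *There are a set $U\subseteq V_0$ with $|U|\ge2$ and prices $r_u\ge0$ with $\sum_{u\in U}r_u=\lambda$ such that every walk $W$ satisfies*
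$$\mathrm{waste}_U(W)\ge\sum_{u\in U}r_u\,m_u(W)-2D.\tag{3}$$
*Moreover, $\lambda\le\kappa$.*

**Proof** Let $S$ attain $\lambda$. By linear programming duality for the assignment problem, there are numbers $a_u,b_u$ with $a_u+b_v\le h(u,v)$ for distinct $u,v\in S$ and with $\sum_u(a_u+b_u)=\lambda$. Setting $r_u=a_u+b_u$ gives
$$h(u,v)\ge r_v+a_u-a_v\qquad(u\ne v).\tag{4}$$

Delete nodes of negative price one at a time, for as long as more than two nodes remain. Call the remaining set $U$. Deletions only increase the sum of the prices. If a negative price survives, then $U=\{u,v\}$, and we reset $r_v=h(u,v)$, $r_u=h(v,u)$ and $a_u=a_v=0$. By (4), this does not decrease the sum. Finally, lower the prices, keeping them nonnegative, until they sum to $\lambda$. Inequality (4) still holds on $U$.

Let $u_1,\dots,u_l$ be the trace of $W$. We may assume it is nonempty. Between consecutive entries, $W$ travels from $u_j$ to $u_{j+1}$ through nodes outside $U$. Hence
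$$\mathrm{waste}_U(W)\ge\sum_{j<l}h(u_j,u_{j+1})\ge\sum_{j=1}^l r_{u_j}-\big(r_{u_1}+a_{u_l}-a_{u_1}\big).$$
If $u_l\ne u_1$, the bracket is at most $h(u_l,u_1)\le2D$. If $u_l=u_1$, the bracket equals $r_{u_1}$. For any other $v\in U$, (4) and (2) give $r_{u_1}\le r_{u_1}+r_v\le2D$. This proves (3).

For a closed walk that plays all of $U$, read the trace cyclically. The terms $a_u$ then cancel, and each node of $U$ is entered at least once. The waste is at least $\sum_u r_u=\lambda$, so $\kappa\ge\lambda$. ■

## 5 Information Available to the Player

### 5.1 Stochastic Rewards

**Theorem 2** $\mathcal R^{\rm st}\gtrsim\min\{T,\sqrt{(n-1)T}+\lambda+g\}$.

We use the classical lower bound from [2, Theorem 5.1 and its proof].

**Lemma 3** *For $n\ge2$ and any $n$-armed bandit policy, there are Bernoulli arms on which the policy's expected reward is at most $T\max_i\mu_i-\frac1{20}\min\{T,\sqrt{nT}\}$.*

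**Proof of Theorem 2** Fix a policy, and let $\rho$ be its worst-case stochastic regret. We may assume $\rho<T/16$. Call a stochastic instance *low* if its rewards are deterministic and at most $1/2$. We first show:

$(\ast)$ On a low instance, each $u\in V_0$ is played during the first $\lceil T/2\rceil$ rounds with probability at least $1/2$.

Raise the reward of $u$ to $1$. This does not change the probability in question. By Claim 1(a), the oracle now earns at least $7T/8$. No walk earns more than the oracle, and a walk that misses $u$ in those rounds earns at most $3T/4$. If $(\ast)$ failed, the regret would be at least $T/16$.

In the next three steps, assume $n\ge2$.

*Round trips.* Let $u\ne i_0$ attain the maximum in the definition of $D$. Give reward $1/2$ to $i_0$ and reward $0$ to all other arms. A walk then has regret at least $\frac12\mathrm{waste}_{\{i_0\}}$. Suppose it plays $u$ during the first $\lceil T/2\rceil$ rounds. It wastes at least $D$ if it later returns to $i_0$, and at least $T/2$ if it does not. By $(\ast)$, $\rho\ge\min\{T,D\}/8$. Since $\rho<T/16$,
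$$D\le8\rho.\tag{5}$$
In particular, $\lambda$ is finite.

*The term $\lambda$.* Take $U$ from Lemma 2. Give reward $1/2$ to the arms of $U$ and reward $0$ to the others. By $(\ast)$, $\mathbb E m_u\ge1/2$ for every $u\in U$, so (3) gives $\mathbb E\,\mathrm{waste}_U\ge\lambda/2-2D$. The player earns at most $T/2-\frac12\mathrm{waste}_U$, and the oracle earns at least $T/2-D$. Thus $\rho\ge\lambda/4-2D$, and (5) gives $\lambda\le68\rho$.

*The term $\sqrt{nT}$.* Give reward $0$ to the arms outside $V_0$. The policy induces an ordinary bandit policy on $V_0$, in which each play outside $V_0$ is replaced by a play of $i_0$ whose outcome is ignored. The induced policy earns at least as much. Lemma 3 and Claim 1(a) give $\rho\ge\frac1{20}\min\{T,\sqrt{nT}\}-D$. By (5), $\min\{T,\sqrt{nT}\}\le180\rho$.

*The term $g$.* Now allow any $n\ge1$, and suppose $g>0$. If $n\ge2$ and $D\ge T/16$, then (5) gives $g\le T\le128\rho$.

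Otherwise every edge $(v,w)$ leaving $V_0$ costs at least $T/16$. For $n=1$ this holds because $c(i_0,w)\ge h(i_0,w)>T/8$. For $n\ge2$ it holds because $T/8<h(i_0,w)\le D+c(v,w)$.

Compare the all-zero instance with the instance that pays $0$ on $V_0$ and $1$ elsewhere. The player leaves $V_0$ with the same probability $p$ in both. Her regret is at least $pT/16\ge pg/16$ in the first. By Claim 1(a), it is at least $(1-p)g$ in the second. Hence $g\le17\rho$. ■

### 5.2 Adversarial Rewards

An adversary can force the player to pay the prices of Lemma 2 many times over. We use the multi-scale random walk and the relative entropy calculation of [3]. The power of the logarithm below agrees with the one Gan [4] proved optimal for unit costs.

**Theorem 3** $\mathcal R^{\rm adv}\gtrsim M$, *where* $M=\min\{T,\lambda^{1/3}(T/L)^{2/3}\}$.

Since $\mathcal R^{\rm adv}\ge\mathcal R^{\rm st}$, Theorems 2 and 3 give both lower bounds of Theorem 1.

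**Proof** Fix a policy, and let $\rho$ be its worst-case adversarial regret. We may assume $\lambda>0$ and $\rho<T/16$. Then (5) holds for this $\rho$ too. Take $U$ from Lemma 2 and put
$$\varepsilon=\tfrac1{32}\min\Big\{1,\big(\lambda/(TL^2)\big)^{1/3}\Big\},\qquad\text{so that}\quad\varepsilon T=M/32.$$

*The rewards.* For $1\le t\le T$, let $t^-$ be $t$ with its lowest nonzero binary digit set to zero. Let $Y_0=0$ and $Y_t=Y_{t^-}+\xi_t$, where the $\xi_t$ are independent centered Gaussians of variance $s^2=1/(512L)$. We need two facts.

- Each $Y_t$ is a sum of at most $L$ increments. By Chebyshev's inequality, $\mathbb P(|Y_t|>1/8)\le1/8$.
- Each round lies in at most $L$ of the intervals $(t^-,t]$. These intervals have only $L$ possible lengths, and intervals of equal length are disjoint.

For $u\in U$ and $\theta\in\{-1,0,1\}$, define
$$x_t(v)=\begin{cases}\mathrm{clip}\big(\tfrac12+Y_t+\theta\varepsilon\,\mathbf 1[v=u]\big),&v\in U,\\0,&v\notin U,\end{cases}$$
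where $\mathrm{clip}$ is the projection onto $[1/4,3/4]$. Write $\mathbb E_\theta$ for the corresponding expectation. The case $\theta=0$ does not depend on $u$. Choose $u$ to minimize $\mathbb E_0m_u$, and call this minimum $m$.

*Information.* Let $z_t=1$ if the most recent arm of $U$ played by round $t$ is $u$. Let $z_t=0$ otherwise, including when no arm of $U$ has been played yet. Put $O_t=Y_t+\theta\varepsilon z_t$. The reward seen in round $t$ is $\mathrm{clip}(\frac12+O_t)$ if $i_t\in U$, and $0$ otherwise.

The player's random seed and $O_1,\dots,O_{t-1}$ therefore determine $i_t$ and $z_t$. Given them, $O_t$ is Gaussian with variance $s^2$ and mean $O_{t^-}+\theta\varepsilon(z_t-z_{t^-})$. The sequence $z$ changes value at most $2m_u$ times. By the second fact, $z_t\ne z_{t^-}$ for at most $2Lm_u$ values of $t$.

Let $P_\theta$ be the law of the seed together with $O_1,\dots,O_T$. The chain rule gives
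$$\mathrm{KL}(P_0\|P_{\pm1})\le\frac{\varepsilon^2}{2s^2}\cdot2Lm=512L^2\varepsilon^2m.$$
By Pinsker's inequality and the triangle inequality, $\mathrm{TV}(P_1,P_{-1})\le32L\varepsilon\sqrt m$.

*Few visits.* Suppose $m\le2^{-14}(L\varepsilon)^{-2}$, so that this distance is at most $1/4$. Let $T_u$ be the number of plays of $u$.

When $\theta=1$, arm $u$ is best in every round. It beats all other arms by at least $\varepsilon$ whenever $|Y_t|\le1/8$. When $\theta=-1$, any other arm of $U$ is best in every round, and it beats $u$ by $\varepsilon$ whenever $|Y_t|\le1/8$. Claim 1(a) gives
$$\rho+D\ge\varepsilon\big(T-\mathbb E_1T_u-T/8\big),\qquad\rho+D\ge\varepsilon\big(\mathbb E_{-1}T_u-T/8\big).$$
Since $\mathbb E_1T_u-\mathbb E_{-1}T_u\le T/4$, averaging the two gives $\rho+D\ge\varepsilon T/4=M/128$.

*Many visits.* Suppose instead that $m>2^{-14}(L\varepsilon)^{-2}$, and take $\theta=0$. All arms of $U$ now pay the same reward, which is at least $1/4$. By Claim 1(a) and (3),
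$$\rho+D\ge\tfrac14\,\mathbb E_0\,\mathrm{waste}_U\ge\frac{\lambda m-2D}{4}\ge\frac M{64}-\frac D2.$$

In both cases $M/128\le\rho+2D\le17\rho$. ■

## 6 Policy Design

If $n=1$, $n>T$ or $D=\infty$, the player stays at $i_0$. Her regret is at most $T$, and by Claim 1(b) it is at most $g$ when $n=1$. Both upper bounds of Theorem 1 hold in these cases. From now on, $2\le n\le T$ and $\lambda<\infty$.

The adversarial policy runs exponential weights [2] in blocks. In each block it draws many arms, strings them along a route, and starts the route at a uniformly random position. Because of this rotation, an arm's place on the route has no effect on the chance that it is sampled in a given round. Gan [4] uses a randomly rotated schedule for a pair of arms on the complete graph. Lemma 1 makes such a schedule possible for a whole batch of arms on any network.

**Algorithm 1: RotatingExp3**

For $k=n,2n,4n,\dots$ run the following *epoch*, stopping after round $T$.

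1. If $2k\beta>T$, stay in place for all remaining rounds.
2. Set $\Lambda=k\sqrt{k\beta/T}$, $q=\lfloor\Lambda\rfloor$, $B=2k+q$ and $\eta=\frac13\sqrt{\beta/(kT)}$. Let $p$ be uniform on $V_0$.
3. Repeat the following *block* of $q+B$ rounds.
   - (a) Draw $k$ arms independently from $p$, and let $k_i$ be the number of draws of arm $i$. Independently, draw a uniform shift in $\{0,\dots,B-1\}$.
   - (b) Compute the route of Lemma 1 for $\{i:k_i>0\}$. If its overhead exceeds $\Lambda$, the block *fails*.
   - (c) Insert self-loops until each arm $i$ has exactly $2k_i$ stops and there are exactly $q$ transit plays. Rotate this cyclic list of $B$ plays by the shift. Call the result the *schedule*.
   - (d) Let $y$ be the current node and $z$ the first node of the schedule. If $h(y,z)>\Lambda$, the block *fails*.
   - (e) Spend $q$ rounds waiting at $y$ and then playing the interior nodes of a path attaining $h(y,z)$. Play the schedule in the next $B$ rounds.
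   - (f) For each $i\in V_0$, set
$$\hat\ell(i)=\frac{B}{2k\,p(i)}\sum_{t:\ \text{the schedule stops at }i\text{ in round }t}\big(1-x_t(i)\big).$$
   Multiply each $p(i)$ by $\exp(-\eta\hat\ell(i))$ and renormalize.
4. When a block fails, stay in place for its $q+B$ rounds and then begin the next epoch.

Step (c) is possible because the route has at most $2\le2k_i$ stops at each drawn arm $i$, and at most $q$ transit plays. Step (e) is possible because the path has at most $q$ interior nodes.

### 6.1 Regret of RotatingExp3

**Theorem 4** *On every reward table, the regret of RotatingExp3 is*
$$\lesssim\min\{T,\sqrt{nT\beta}+\lambda^{1/3}(T\beta)^{2/3}+g\}.$$

We use the standard inequality for exponential weights. It follows from $e^{-a}\le1-a+a^2/2$ for $a\ge0$.

**Lemma 4** *Let $p_1$ be uniform on $n$ arms, and let $p_{b+1}(i)\propto p_b(i)\exp(-\eta\hat\ell_b(i))$ with $\hat\ell_b\ge0$. Then for every arm $u$ and any number of steps,*
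$$\sum_b\langle p_b,\hat\ell_b\rangle-\sum_b\hat\ell_b(u)\le\frac{\ln n}\eta+\frac\eta2\sum_b\sum_ip_b(i)\hat\ell_b(i)^2.$$

**Proof of Theorem 4** Write $\ell_t=1-x_t$ for the losses. Set $\ell_t=0$ for $t>T$ and let the last block run to completion. This can only increase the player's loss plus cost. Fix $u\in V_0$.

*One epoch.* We show that, given the history before epoch $k$, the expected regret against $u$ during that epoch is at most $14\sqrt{kT\beta}$. If $2k\beta>T$, this holds because the regret is at most $T$.

Otherwise $q\le\Lambda\le k$ and $B\le3k$. The epoch has at most $\lceil T/(2k)\rceil\le T/k$ blocks.

Failure depends on the draws, so we must avoid conditioning on success. For the analysis we define $\hat\ell$ in the failed block as well. If that block fails in step (b), its schedule is any list with $2k_i$ stops at each $i$ and $q$ transit plays, chosen without looking at the shift and then rotated by the shift. This list need not be a walk. If the block fails in step (d), it already has a schedule. In both cases $\hat\ell$ is given by the formula in step (f).

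Condition on the history before a block. Each of its $B$ scheduled rounds is a stop at $i$ with probability $\mathbb E[2k_i]/B=2kp(i)/B$. Hence
$$\mathbb E\hat\ell(i)=\sum_{t\text{ scheduled}}\ell_t(i).\tag{6}$$
Also $\hat\ell(i)\le Bk_i/(kp(i))$ and $\mathbb Ek_i^2\le k^2p(i)^2+kp(i)$. Since $k\ge n$,
$$\mathbb E\sum_ip(i)\hat\ell(i)^2\le B^2(1+n/k)\le18k^2.\tag{7}$$

In a successful block, the losses at the stops sum to $\frac{2k}{B}\langle p,\hat\ell\rangle\le\langle p,\hat\ell\rangle$. There are $2q$ other plays, and the edges cost at most $2\Lambda$. The player's loss plus cost is therefore at most $\langle p,\hat\ell\rangle+4\Lambda$. In the failed block it is at most $q+B\le4k$.

Apply Lemma 4 to all blocks of the epoch, including the failed one. Whether a block begins is decided before its draws, so (6) and (7) can be summed over the blocks that begin. By (6), $\mathbb E\sum_b\hat\ell_b(u)$ is at most the expected loss of $u$ during the epoch. The expected regret in the epoch is thus at most
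$$\frac{\ln n}\eta+9\eta kT+\frac{4\Lambda T}k+4k\le(3+3+4+4)\sqrt{kT\beta}.$$

*Failures stop.* We claim that no block fails once $\Lambda\ge3\lambda\beta$. For step (b) this is Lemma 1.

For step (d), consider any node on a route. Either it is the node of a stop, or following the route from it to the next stop uses no more edges than the route has transit plays. So it can reach $V_0$ by a walk whose cost plus length is at most $\lambda\beta$. In the same way, it can be reached from $V_0$ by such a walk.

The node $z$ lies on the current route, and $y$ is either $i_0$ or a node of an earlier route. Any two nodes of $V_0$ are joined by a walk whose cost plus length is at most $\lambda+1$. Concatenating the three walks gives $h(y,z)\le2\lambda\beta+\lambda\le3\lambda\beta$.

*Summing the epochs.* Let $k^*$ be the first of $n,2n,4n,\dots$ for which $\Lambda\ge3\lambda\beta$ or $2k\beta>T$. No later epoch begins. Summing a geometric series, the expected regret against $u$ is at most $48\sqrt{k^*T\beta}$.

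If $k^*>n$, both conditions fail at $k^*/2$. This gives $k^*<2(9\lambda^2\beta T)^{1/3}$ and $k^*\beta\le T$, so
$$\sqrt{k^*T\beta}\le\min\{T,\ 3\lambda^{1/3}(T\beta)^{2/3}\}.$$
If $k^*=n$, then either $\sqrt{nT\beta}\le T$, or the player never moves and has regret at most $T$.

Finally, Claim 1(b) adds $g+n-1$. Here $g\le T$ and $n-1\le\min\{T,\sqrt{nT}\}$. ■

**Comments** The policy solves only shortest path and assignment problems, and only for the sets of arms it draws. It never looks for the worst set $U$. Corollary 2 below shows that this matters.

## 7 Routing With Pruning

For stochastic rewards we combine Lemma 1 with phased elimination [13]. Sweeping the surviving arms along a short path also appears in [10], and pruning on a network is suggested in [1].

**Algorithm 2: RouteAndPrune**

Start with $S=V_0$. In phase $j=1,2,\dots$, do the following.

1. Compute the route for $S$, and insert self-loops so that each arm of $S$ has $4^j$ stops.
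2. Travel to one of the stops along a path attaining $h$. Follow the route from there until every stop has been played.
3. Let $\hat\mu_i$ be the average reward over this phase's stops at $i$, and let $\varepsilon_j=2^{-j}\sqrt{2L}$. Remove from $S$ every $i$ with $\hat\mu_i<\max_{v\in S}\hat\mu_v-2\varepsilon_j$.

If a move would bring the total cost above $T$, stay in place for all remaining rounds instead.

**Theorem 5** *Let $\mu^*=\max_{i\in V_0}\mu_i$ and $\Delta_i=\mu^*-\mu_i$. The stochastic regret of RouteAndPrune is at most $2T$, and it is also*
$$\lesssim\min\Big\{\sqrt{(n-1)TL},\sum_{i\in V_0:\,\Delta_i>0}\frac L{\Delta_i}\Big\}+\lambda\beta L+g+n.$$

**Proof** The cap on the cost gives the bound $2T$.

At most $L$ phases begin, and each begins at a node of $V_0$. In one phase, the cost plus the number of plays that are not stops is at most $\lambda+\lambda\beta\le2\lambda\beta$. If $2\lambda\beta L>T$, the bound $2T$ already suffices. Otherwise the cap is never triggered, and costs and non-stop plays contribute at most $2\lambda\beta L$ to the regret against $T\mu^*$.

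By Hoeffding's inequality, a given estimate errs by more than $\varepsilon_j$ with probability at most $2\exp(-4L)\le2T^{-4}$. There are at most $nL\le T^2$ estimates. The event that some estimate errs by this much therefore adds at most $2$ to the expected regret.

Outside this event, a best arm of $V_0$ is never removed. An arm present in phase $j\ge2$ has $\Delta_i\le4\varepsilon_{j-1}=8\varepsilon_j$, and $\Delta_i\le8\varepsilon_1$ holds trivially. Thus $4^j\le128L/\Delta_i^2$ in every phase that contains a suboptimal arm $i$. Its total number $T_i$ of stops is at most $171L/\Delta_i^2$.

It follows that $\Delta_iT_i\le171L/\Delta_i$ and $\Delta_iT_i\le\sqrt{171LT_i}$. Sum over the suboptimal arms, using the Cauchy–Schwarz inequality and $\sum_iT_i\le T$ for the second bound. Then apply Claim 1(b). ■

Since $2\le n\le T$ gives $n\lesssim\sqrt{(n-1)T}$, this completes the proof of Theorem 1.

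## 8 Consequences

In this section $N\ge2$ and the horizon is long enough that $V_0=V$. For a strongly connected graph without costs, $T\ge8N$ suffices.

### 8.1 Graphs Without Costs

**Corollary 1** *Let $G$ be connected, undirected and not complete, with all costs zero. Let $\alpha$ be its independence number, ignoring self-loops. Then $\alpha\le\kappa\le6\alpha$, and for $T\ge8N$,*
$$\mathcal R^{\rm st}=\tilde\Theta(\sqrt{NT}),\qquad\mathcal R^{\rm adv}=\tilde\Theta\big(\sqrt{NT}+\alpha^{1/3}T^{2/3}\big).$$

**Proof** Distinct nodes of an independent set have $h\ge1$, and $\alpha\ge2$. Hence $\kappa\ge\lambda\ge\alpha$.

For the upper bound we use an argument of Duchet and Meyniel [14]. Start with a set $K$ consisting of one node. While some node is at distance exactly two from $K$, add it to $K$ together with an intermediate node. The first node and the added distance-two nodes form an independent set. So the process ends with a connected dominating set $K$ of size at most $2\alpha-1$.

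Given $U$, choose one node from each component of $G[U]$. There are at most $\alpha$ of these nodes, and together with $K$ they induce a connected subgraph. Walking around a spanning tree of that subgraph takes at most $6\alpha$ plays. At each chosen node, insert a tour of its component of $G[U]$, which adds no waste. Thus $\kappa\le6\alpha$, and Theorem 1 gives the rates. ■

**Corollary 2** *For every $\epsilon>0$, it is NP-hard to approximate $\mathcal R^{\rm adv}$ within a factor of $N^{1/3-\epsilon}$. This holds even for undirected graphs without costs and $T=8N^3$.*

**Proof** Given a non-complete graph, add a node adjacent to all the others. The new graph is connected and has the same independence number. At $T=8N^3$, Corollary 1 gives $\mathcal R^{\rm adv}=\tilde\Theta(\alpha^{1/3}N^2)$. The assumed approximation would determine $\alpha$ within a factor of $N^{1-3\epsilon}\,\mathrm{polylog}\,N$. For every $\delta>0$, approximating $\alpha$ within $N^{1-\delta}$ is NP-hard [15]. ■

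### 8.2 Covering Walks

For stochastic rewards, the covering walk used in [1] does give the right price.

**Corollary 3** *Let $C$ be the minimum of $c(W)+|W|$ over closed walks that play every arm. Then $\mathcal R^{\rm st}=\tilde\Theta(\min\{T,\sqrt{NT}+C\})$.*

**Proof** A covering walk plays every arm of every $U$, so $\kappa\le C$. Lemma 1 with $S=V$ gives $C\le2N+\beta\kappa$. The term $2N$ is absorbed because $\min\{T,N\}\le\sqrt{NT}$. ■

The two districts of Section 2.1 show that $C$ cannot replace $\kappa$ in the adversarial rate.

### 8.3 Forced and Unforced Samples

Jones [1, Section 7] asks what happens if samples are forced only on a set $F\subseteq V$. We interpret this as letting the player cross nodes outside $F$ without spending a round, while still paying for the edges.

This is again a network bandit. It has an edge from $u$ to $v$ whenever some walk from $u$ to $v$ has its interior outside $F$, and the cost of that edge is the least cost of such a walk. Expanding its edges into walks of $G$ shows that Theorem 1 applies with
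$$\kappa_F=\max_U\ \min_W\big(c(W)+\#\{\text{visits of }W\text{ to }F\setminus U\}\big),$$
where $W$ ranges over the closed walks of $G$ that visit all of $U$. For $F=\emptyset$ this is the cost of the cheapest covering walk. On a star without costs, forcing a sample at the center alone raises the adversarial regret from $\tilde\Theta(\sqrt{NT})$ to $\tilde\Theta(N^{1/3}T^{2/3})$.

**Remarks** Theorem 1 leaves logarithmic gaps, and for unit costs on the complete graph the result of [4] is sharper. The theorem also needs the inertial play assumptions. Without them the oracle may circle forever instead of settling, and we do not determine the minimax regret of such networks.
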